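\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EX}{{\bar\alpha}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Heavy traffic in a star-shaped network under the min policy,
without the chaos hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a symmetrical star-shaped network with $n\geq2$ branches, Poisson
arrivals and exponential volumes, under the ``min'' bandwidth sharing policy.
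From a heuristic mean field equation, Fayolle and Lasgouttes predicted that a
link of a large network carries about $A^{-1}(1-\rho)^{-2}$ connections when
the load $\rho$ is close to $1$. We prove this for the stationary network
itself. As $\rho\to1$, the number of connections on a link, multiplied by
$(1-\rho)^2$, converges to a constant $\kappa_n$, uniformly in $n$, with
$\kappa_2=1/\pi$ and $\kappa_n\to1/A$. If also $n\to\infty$, at any speed, the
rescaled deviations from the network average become independent, with a law
given by the Blasius equation. For the mean field equation, we compute the
second term of the expansion, which corrects the remainder stated earlier.
\end{abstract}

\section{Model description}\label{sec.model}

Take a star with $n\geq2$ branches, each made of an inbound and an outbound
link of unit bandwidth. The $N=2n$ links form two \emph{sides}, $I$ and $O$.
On every route $(i,j)\in I\times O$, connections arrive as an independent
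Poisson process of rate $\rho/n$, with independent exponential volumes of mean
$1$. Let $q_{ij}$ be the number of connections on $(i,j)$, and call
\[
 X_i\egaldef\sum_{j\in O}q_{ij}\quad(i\in I),\qquad
 X_j\egaldef\sum_{i\in I}q_{ij}\quad(j\in O)
\]
the \emph{occupancies} of the links. Under the min policy of Massouli\'e and
Roberts, a connection on $(i,j)$ is served at rate $1/(X_i\vee X_j)$. The
Markov process $q=(q_{ij})$ is ergodic for $\rho<1$ \cite[Theorem~2]{FFLMR},
and is always taken in its stationary regime.

For large $n$, Fayolle \emph{et al.}~\cite{FFLMR} approximate the law of $X_i$
by a probability distribution $(\alpha_k)$ solving the \emph{mean field
equation}
\begin{equation}\label{eq.mf}
 \alpha_{k+1}u_{k+1}=\rho\EX\alpha_k\quad(k\geq0),\qquad
 u_k\egaldef\sum_{l>0}(k\wedge l)\alpha_l,\quad \EX\egaldef\sum_{l>0}l\alpha_l.
\end{equation}
They assume chaos propagation, and also that the two ends of an active
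connection are independent. They point out that the latter assumption is not
exact, but expect it to become so as $\rho\to1$ \cite[footnote~3]{FFLMR}.

Equation~\eqref{eq.mf} was analysed by Fayolle and Lasgouttes~\cite{FL} in
terms of the system
\begin{equation}\label{eq.cv}
 zc'+cv=0,\qquad zv''+v'=c,\qquad c(0)=v'(0)=1,\quad v(0)=0,
\end{equation}
which is a form of the Blasius equation. On the positive axis,
$c(z)=\exp(-\int_0^z v(x)dx/x)$ is positive and $zv'(z)=\int_0^zc$. Hence $v$
increases to infinity and $c$ decays faster than any power. Put
$A\egaldef\int_0^\infty c(z)dz$; the numerical value given in~\cite{FL} is
$1.30$. Theorem~3.3 of~\cite{FL} states that, for some $d>1$,
\begin{equation}\label{eq.FL}
 \EX=\frac1{A\log^2\rho}+\mathcal O(|\log\rho|^d),
\end{equation}
together with an expansion which determines the tail constant
$K(\rho)\egaldef\lim_k\rho^{-k}\alpha_k$. One step of the proof is omitted
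there. To our knowledge, no corresponding limit has been proved for the network.

Our main purpose is to prove such a limit, with no independence assumption.
Let $\tau$ be a random variable with density $c/A$ on $(0,\infty)$, and set
\[
 y_0\egaldef\EE\log\tau,\qquad \zeta\egaldef y_0-\log\tau .
\]
Theorem~\ref{theo.network} gives constants $\kappa_n>0$ such that, for every
$s\geq1$,
\[
 \lim_{\rho\to1}\,\sup_{n\geq2}\,\EE\bigl|(1-\rho)^2X_i-\kappa_n\bigr|^s=0,
 \qquad \kappa_2=\frac1\pi,\qquad\lim_{n\to\infty}\kappa_n=\frac1A .
\]
Thus the predicted constant is right, however $\rho\to1$ and $n\to\infty$, and
the order $(1-\rho)^{-2}$ occurs as soon as there are two branches. In the
joint limit, the deviations $(1-\rho)(X_i-N^{-1}\sum_lX_l)$ of finitely many
links become independent copies of $\zeta$.

We then return to equation~\eqref{eq.mf}. Theorem~\ref{theo.mf} shows that
\[
 \EX=\frac1{A\log^2\rho}+\frac{J+o(1)}{|\log\rho|},\qquad
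 K(\rho)\sim\frac{1-\rho}A\exp\Bigl[\frac1{A|\log\rho|}+y_0+J\Bigr],
\]
with a constant $J>0$ given by~\eqref{eq.J}. The leading term
in~\eqref{eq.FL} is therefore correct, but the remainder is not.

The argument for the network has three parts. First, we express that suitable
test functions have zero mean drift, as in the method of Eryilmaz and
Srikant~\cite{ES}. Next, we show that $q$ is close to a constant matrix in a
norm equivalent to the cut norm of Frieze and Kannan~\cite{FK}; this replaces
the independence of the two ends of a connection. Finally, the occupancies move
together as a travelling wave, whose speed must vanish in equilibrium. Waves of
this kind have been studied for other mean field particle systems by Bal\'azs,
R\'acz and T\'oth~\cite{BRT} and by Stolyar~\cite{Sto}.

\section{Estimates for the stationary network}\label{sec.estimates}

Put $\eps\egaldef1-\rho$. In Sections~\ref{sec.estimates}
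and~\ref{sec.limit}, the pair $(\eps,n)$ runs along an arbitrary sequence with
$n\geq2$, $\eps\leq1/2$ and $\eps\to0$. Limits without subscript, and uniform
integrability, refer to this sequence. We write $o_P(1)$ for a term tending to
$0$ in probability, and $C$ for absolute constants. Let
$\av x\egaldef N^{-1}\sum_ix_i$ be the average over all links, and
\[
 M\egaldef\av X,\qquad m\egaldef\eps^2M,\qquad Y_i\egaldef\eps(X_i-M),
 \qquad D\egaldef60\,\eps^{-2}.
\]
The $Y_i$ add up to zero on each side. The stationary law is invariant under
permutations within a side and under exchange of the sides.

The two links of a connection $a$ are denoted by $a^-$ and $a^+$, in such a way
that $X_{a^-}\leq X_{a^+}$. The bandwidth left unused on link $i$ is
$\eps\lambda_i\in[0,1]$, where
\begin{equation}\label{eq.lambda}
 \lambda_i\egaldef\frac{\ind{X_i=0}}\eps+\sum_{a:\,a^-=i}\lambda(a),\qquad
 \lambda(a)\egaldef\frac1\eps\Bigl(\frac1{X_{a^-}}-\frac1{X_{a^+}}\Bigr).
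\end{equation}
So $X_i$ increases at rate $\rho$ and decreases at rate $1-\eps\lambda_i$. The
generator $\LL$ has total jump rate at most $2n$, whence $\EE\LL F=0$ for every
integrable $F$. We often use that $\sum_af_{a^+}/X_{a^+}\leq\sum_if_i$ for
nonnegative $f$.

\begin{lemme}\label{lem.tail}
For $k\geq D$, one has $\PP(X_i\geq k)\leq e^{-\eps k/30}$. In particular, each
moment of $\eps^2X_i$ is bounded, and $\EE\lambda_i=1$.
\end{lemme}

\begin{proof}
Let $s=\eps k/30\geq2/\eps$. For $0<x\leq y$, one has
$x^s(1/x-1/y)\leq y^{s-1}/s$. Summing over the connections gives
$\av{X^s\eps\lambda}\leq\frac\eps2\av{X^s}$. Hence
$F=\av{\sum_{l\leq X}l^s}$ satisfies
\[
 \LL F\leq\av{(1-\eps)(X+1)^s-(1-\eps/2)X^s}
 \leq(5s/\eps)^s-\tfrac\eps4\av{X^s},
\]
because $(1-\eps)(1+1/x)^s\leq1-3\eps/4$ for $x\geq4s/\eps$. The
Foster--Lyapunov moment bound yields
$\EE X_i^s\leq\frac4\eps(5s/\eps)^s\leq(10s/\eps)^s=(k/3)^s$, and Markov's
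inequality applies. Finally, $\LL X_i=\eps(\lambda_i-1)$.
\end{proof}

The identity $\EE\lambda_i=1$ controls the gap between the two ends of a
connection. The next lemma transfers this control to a fixed pair
$(i,j)\in I\times O$. Set
\[
 \gamma(x,y)\egaldef\frac{|x-y|}{1+\eps(x\vee y)},\qquad
 \Gamma\egaldef\gamma(X_i+1,X_j+1),
\]
and, for $r\geq0$,
\[
 \lambda_i^{[r]}\egaldef\sum_{a:\,a^-=i}\lambda(a)\ind{X_{a^+}\lambda(a)>r}.
\]
Observe that
\begin{equation}\label{eq.YGamma}
 |Y_i-Y_j|=\bigl(\eps+\eps^2+\eps^2(X_i\vee X_j)\bigr)\Gamma .
\end{equation}
By Lemma~\ref{lem.tail}, $|Y_i-Y_j|$ is thus at most $61\,\Gamma$ plus a term
tending to $0$ in $L^1$.

\begin{lemme}\label{lem.pair}\mbox{}
\begin{itemize}
\item[(a)] For $r\geq0$, with the minimum read as $1$ if $r=0$,
\[
 \EE(\Gamma-r)^+\leq
 4\,\EE\bigl[\lambda_i^{[r]}+(\lambda_i+C)\min(1,\lambda_i/r)\bigr].
\]
\item[(b)] One has $\EE|Y_i|\leq C$ and, for every $\delta>0$,
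$\limsup\PP(m\leq\delta)\leq C\sqrt\delta$.
\end{itemize}
\end{lemme}

\begin{proof}
Write $\gamma_a=\gamma(X_{a^-},X_{a^+})$ and note that
$\gamma_a\leq X_{a^+}\lambda(a)$. For $F=\sum_a(\gamma_a-r)^+$, the relation
$\EE\LL F=0$ reads
\begin{equation}\label{eq.little}
 \rho n\,\EE(\Gamma-r)^+=
 \EE\sum_a\Bigl[\frac{(\gamma_a-r)^+}{X_{a^+}}-d_a\Bigr],
\end{equation}
where $d_a$ is the drift of $(\gamma_a-r)^+$ due to all transitions other than
the departure of $a$. If $\gamma_a\leq r$, then $d_a\geq0$.

If $\gamma_a>r$, let $x=X_{a^-}<y=X_{a^+}$ and $u=1+\eps y$. The function
$(x',y')\mapsto(y'-x')/(1+\eps y')-r$ lies below $(\gamma-r)^+$ and agrees with
it at $(x,y)$. When $(x,y)$ jumps by $(\xi,\eta)$, its increment is
\[
 \frac{(1-\eps\gamma_a)\eta-\xi}{u+\eps\eta}\geq
 \frac{(1-\eps\gamma_a)\eta-\xi}{u}-\frac{C\eps}{u^2}.
\]
These jumps have total rate at most $4$. They give $x$ and $y$ the drifts
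$\eps(\lambda_{a^-}-1)+1/y$ and $\eps(\lambda_{a^+}-1)+1/y$. Since
$\eps\gamma_a\leq1$, $\gamma_a\leq y$ and $u\geq1\vee\eps y$, we get
$d_a\geq-(\lambda_{a^-}+C)/y$. Moreover,
\[
 \sum_{a:\,a^-=i}\frac{\ind{\gamma_a>r}}{X_{a^+}}\leq\min(1,\lambda_i/r).
\]
Grouping the terms of~\eqref{eq.little} according to $a^-$ proves (a).

With $r=0$, we obtain $\EE\Gamma\leq C$, so $\EE|Y_i-Y_j|\leq C$. Averaging
over $j\in O$ gives $\EE|Y_i|\leq C$. Now take $F=|X_i-X_j-k|$, with $k$ an
integer. Where $F\neq0$, $|\LL F|=\eps|\lambda_i-\lambda_j|$. Where $F=0$,
$\LL F\geq2\rho(1-1/n)\geq1/2$. Consequently $\PP(X_i-X_j=k)\leq4\eps$, and
\[
 \limsup\PP(|Y_i-Y_j|\leq\sqrt\delta)\leq8\sqrt\delta .
\]
The factor of $\Gamma$ in~\eqref{eq.YGamma} is $m+o_P(1)$. Outside an event of
vanishing probability, the conditions $m\leq\delta$ and
$|Y_i-Y_j|>\sqrt\delta$ therefore force $\Gamma\geq1/(2\sqrt\delta)$. Markov's
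inequality ends the proof.
\end{proof}

These bounds give the right orders of magnitude. To find the constant, we must
exclude that a small group of very crowded links causes a fixed part of the
waste of bandwidth. We first show that a small group has few internal
connections.

\begin{lemme}\label{lem.small}
For any functions $w_i$ of the state with $0\leq w_i\leq e^{\eps X_i/60}$ and
$\av w\leq1$,
\[
 \frac{\eps^2}N\sum_aw_{a^-}\wedge w_{a^+}\leq
 120\int_0^\infty\av{\ind{w>t}}^{3/2}dt+o_P(1).
\]
\end{lemme}

\begin{proof}
Call a connection \emph{fresh} on arrival, and let it become \emph{stale} at
rate $(1/D-1/X_{a^+})^+$. The marks do not affect $q$. The marked process
regenerates at the empty state, and we take it stationary.

Stale connections are created at rate at most $D^{-1}\#\{a:X_{a^+}>D\}$, while
each one with $X_{a^+}\leq D$ leaves at rate at least $1/D$. The mean number of
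the latter is thus at most $N\EE[X_i;X_i>D]$. It follows that
\[
 \EE\sum_{a\text{ stale}}w_{a^+}\leq
 2N\,\EE\bigl[X_ie^{\eps X_i/60};X_i>D\bigr]=o(N),
\]
by Lemma~\ref{lem.tail}.

A fresh connection leaves or becomes stale at rate at least $1/D$. By coupling
with infinite server queues, the numbers of fresh connections on the routes are
jointly dominated by independent Poisson variables of mean $D/n$. For a fixed
set $V$ of $k$ links, the number $f(V)$ of fresh connections with both ends in
$V$ is then dominated by a Poisson variable of mean $\beta=Dk^2/(2N)$. Let
$x_k=k(2D\sqrt{k/N}+1/\eps)$. From the bound $(e\beta/x)^x$ on Poisson tails,
the probability that $f(V)>x_{|V|}$ for some $V$ is at most
\[
 \sum_{k=1}^N\Bigl(\frac{eN}k\Bigr)^k
 \Bigl(\frac e4\sqrt{\frac kN}\Bigr)^{k/\eps}
 \leq\sum_{k\geq1}\bigl(e\,(e/4)^{1/\eps}\bigr)^k\longrightarrow0 .
\]
The fresh connections contribute $\int_0^\infty f(\{w>t\})dt$ to the sum of the
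lemma, and the result follows.
\end{proof}

\begin{lemme}\label{lem.ui}
The variables $\lambda_i$ and $Y_i$ are uniformly integrable.
\end{lemme}

\begin{proof}
For $R\geq1$, let $\psi_R$ be a $C^2$ function with $\psi_R'=0$ on
$(-\infty,R]$, $\psi_R'=1$ on $[2R,\infty)$ and $0\leq\psi_R''\leq2/R$.

\emph{Step 1: a smoothed maximum.} Fix $0<\delta\leq1/60$, put
$\theta=\delta\eps$, $D_0=\delta\eps^{-2}$, and
\[
 S=\frac1\theta\log\bigl(e^{2\theta D_0}+\av{e^{\theta X}}\bigr),\qquad
 W=\eps(S-M),\qquad w_i=e^{\theta(X_i-S)}=e^{\delta(Y_i-W)}.
\]
Then $S\geq2D_0\vee M$ and
$0\leq1-\av w=e^{\theta(2D_0-S)}\leq\ind{m\leq3\delta}+e^{-\delta^2/\eps}$. The
concavity of the logarithm and the bounds
$e^{\pm\theta}-1\leq\pm\theta+\theta^2$ give
$\LL S\leq\av{w(\eps\lambda-\eps+2\theta)}$. Therefore
\[
 \eps^{-2}\LL W\leq\av{w\lambda}-\av\lambda+1-\av w+2\delta .
\]
A transition on route $(i,j)$ changes $S$ by at most $\min(1,C(w_i+w_j)/N)$,
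and $M$ by $1/n$. The sum of the squared jumps of $W$, weighted by their rates,
is thus at most $C\eps^2$. From $\EE\LL\psi_R(W)=0$ and
Lemma~\ref{lem.pair}(b),
\begin{equation}\label{eq.W}
 \limsup\EE[\av\lambda;W\geq2R]\leq
 \limsup\EE[\av{w\lambda};W\geq R]+C\sqrt\delta+C/R .
\end{equation}

The links with $X_i\leq D_0$ contribute at most
$\eps^{-1}e^{-\delta^2/\eps}$ to $\av{w\lambda}$. If $X_{a^-}>D_0$, then, for
every $Q\geq1$,
\[
 w_{a^-}\lambda(a)\leq\frac{w_{a^-}\log(w_{a^+}/w_{a^-})}{\delta^2X_{a^+}}
 \leq\frac{w_{a^+}/Q+w_{a^-}\log Q}{\delta^2X_{a^+}} .
\]
Hence
\[
 \av{w\lambda}\leq o(1)+\frac1{\delta^2Q}
 +\frac{\log Q}{\delta^3}\,\frac{\eps^2}N\sum_aw_{a^-}.
\]
The choice $Q=1$ shows that $\av{w\lambda}$ is bounded. On $\{W\geq R\}$, one
has $w_i\leq e^{-\delta R/2}$ unless $Y_i>R/2$, so the integral in
Lemma~\ref{lem.small} is at most $e^{-\delta R/2}+\av{\ind{Y>R/2}}^{1/2}$. We
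obtain
\[
 \limsup\EE[\av{w\lambda};W\geq R]\leq\frac1{\delta^2Q}
 +\frac{C\log Q}{\delta^3}\bigl(e^{-\delta R/2}+R^{-1/2}\bigr).
\]
Insert this in~\eqref{eq.W}, and let $R\to\infty$, then $Q\to\infty$:
\begin{equation}\label{eq.top}
 \lim_{R\to\infty}\limsup\EE[\av\lambda;W>R]\leq C\sqrt\delta .
\end{equation}

\emph{Step 2: the links far below the average.} On $\{W\leq R\}$, one has
$\av{e^{\delta Y}}\leq e^{\delta R}$ and $m\geq2\delta-\eps R$. Inserting $1/M$
between the two fractions in~\eqref{eq.lambda} gives
$\av\lambda\leq\av{|Y|}/m=2\av{Y^+}/m$, which is bounded on this event for
small $\eps$. As $\delta$ is arbitrary in~\eqref{eq.top}, $\av\lambda$ is
uniformly integrable. Next, $\eps^{-2}\LL Y_i=\lambda_i-\av\lambda$, and the
relation $\EE\LL\psi_{R'/2}(-Y_i)=0$ gives
\begin{equation}\label{eq.bottom}
 \EE[\lambda_i;Y_i\leq-R']\leq\EE[\av\lambda;Y_i\leq-R'/2]+C/R'.
\end{equation}
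Since $\EE|Y_i|\leq C$, the right-hand side tends uniformly to $0$ as
$R'\to\infty$.

\emph{Step 3: conclusion.} Let $\Omega_i=\{W\leq R,\ Y_i\geq-R'\}$. By
symmetry, \eqref{eq.top} and~\eqref{eq.bottom}, a suitable choice of
$\delta,R,R'$ makes $\limsup\EE[\lambda_i;\Omega_i^c]$ arbitrarily small. On
$\Omega_i$, for small $\eps$, one has $X_i\geq D_0$, so
$X_{a^+}\lambda(a)\leq(Y_{a^+}+R')/\delta$ whenever $a^-=i$. Summing over the
connections,
\[
 \EE[\lambda_i^{[r]};\Omega_i]\leq
 \delta^{-1}\EE\bigl[\av{(Y+R')\ind{Y+R'>\delta r}};W\leq R\bigr].
\]
This tends uniformly to $0$ as $r\to\infty$, by the bound on
$\av{e^{\delta Y}}$. Thus $\lim_r\limsup\EE\lambda_i^{[r]}=0$. Since
$\lambda_i\leq r+\lambda_i^{[r]}$ on $\Omega_i$, the variable $\lambda_i$ is
uniformly integrable. By Lemma~\ref{lem.pair}(a), so is $\Gamma$. The same
follows for $Y_i-Y_j$ by~\eqref{eq.YGamma}, and for $Y_i$ by averaging over
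$j$.
\end{proof}

We can now express the unused bandwidth through the occupancies alone. For
$y\in\RR^N$, and for an $n\times n$ matrix $\Delta$, let
\[
 b_i(y)\egaldef\frac1n\sum_j(y_j-y_i)^+,\qquad
 \|\Delta\|\egaldef\max_{|f_i|,|g_j|\leq1}\sum_{i,j}f_i\Delta_{ij}g_j ,
\]
the first sum being over the side opposite to $i$. Write $\Pi$ for the matrix
with all entries $1/n$.

\begin{lemme}\label{lem.close}
One has $\eps^2n^{-1}\|q-M\Pi\|=o_P(1)$ and $\av{|m\lambda-b(Y)|}=o_P(1)$.
\end{lemme}

\begin{proof}
By Lemmas~\ref{lem.tail} and~\ref{lem.pair}, $m$ is tight in $(0,\infty)$. Let
$M_0=M(0)$, and work on the event $\delta\leq\eps^2M_0\leq1/\delta$. The matrix
$\Delta(s)=q(s)-\rho M_0\Pi$ has drift $-\Delta/M_0+\mathcal E$, where
$\mathcal E_{ij}=q_{ij}(1/M_0-1/(X_i\vee X_j))$. If $H$ is the martingale part
of $q$, then, at time $t=T\eps^{-2}$,
\[
 \Delta(t)=e^{-t/M_0}\Delta(0)+\int_0^te^{-(t-s)/M_0}\mathcal E(s)ds
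 +\int_0^te^{-(t-s)/M_0}dH(s).
\]
We bound $\eps^2n^{-1}\|\cdot\|$ for each term. The first gives at most
$2e^{-\delta T}/\delta$.

For the second, $\|\mathcal E(s)\|\leq N\av{|X(s)-M_0|}/M_0$. The drift and
the martingale part of $M$ give $\EE|M(s)-M_0|\leq2\eps s+\sqrt s$, and
$\EE\av{|X-M|}\leq C/\eps$. This term therefore contributes
$\mathcal O(\eps)$ in mean, for fixed $\delta$ and $T$.

For the third, the maximum in the norm is attained at one of the $4^n$ pairs of
sign vectors. For a given pair, the corresponding sum $\Sigma$ is the terminal
value of a compensated jump martingale, with jumps at most $1$ and jump rate at
most $2n$. Hence $\EE e^{\eps\Sigma}\leq e^{2nt\eps^2}=e^{2nT}$, and the mean
of the maximum is at most $n(2T+\log4)/\eps$. The contribution is again
$\mathcal O(\eps)$.

As $\eps^2|M(t)-\rho M_0|=o_P(1)$, the first assertion follows from
stationarity, on letting $T\to\infty$ and then $\delta\to0$.

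For the second assertion, fix $R$ and work on $\{\delta\leq m\leq1/\delta\}$.
By Lemma~\ref{lem.ui}, the contribution of the links with $|Y_i|>R$ is
uniformly small in mean for large $R$. For the other links, and small $\eps$,
\[
 m\lambda_i=\sum_j\frac{q_{ij}}M\,\frac{M^2}{X_iX_j}\,(Y_j-Y_i)^+ ,
\]
with $q_{ji}=q_{ij}$. After averaging over these $i$, the terms with $Y_j>R$
contribute at most $4\av{Y\ind{Y>R}}$, both here and in $b_i(Y)$. This too is
uniformly small in mean. In the remaining nonzero terms, $M^2/(X_iX_j)$ tends
uniformly to $1$. Finally,
\[
 (y'-y)^+\ind{|y|,|y'|\leq R}=\int_{-R}^R\ind{-R\leq y\leq x}\ind{x<y'\leq R}dx .
\]
So, for $i$ ranging over either side,
\[
 \frac1n\sum_i\Bigl|\sum_j\Bigl(\frac{q_{ij}}M-\frac1n\Bigr)(Y_j-Y_i)^+
 \ind{|Y_i|,|Y_j|\leq R}\Bigr|\leq\frac{2R\,\|q-M\Pi\|}{nM}=o_P(1).\qedhere
\]
\end{proof}

\section{On the heavy traffic limit of the network}\label{sec.limit}

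On the time scale $\eps^{-2}$, the variable $m$ is frozen, and
Lemma~\ref{lem.close} gives a closed dynamics for $Y$. We describe it first
for fixed $n$, then for $n\to\infty$.

Let $\mathcal H_n$ be the space of vectors of $\RR^N$ with zero sum on each
side, and $B$ a standard Brownian motion in $\mathcal H_n$. On this space, the
averages of $b$ over the two sides agree. Hence
\begin{equation}\label{eq.sde}
 dY=\frac1m\bigl(b(Y)-\av{b(Y)}\bigr)dt+\sqrt2\,dB
\end{equation}
defines a diffusion in $\mathcal H_n$. Its drift is Lipschitz and its noise is
nondegenerate, so it has at most one invariant probability. The proof of
Theorem~\ref{theo.network} will show that there is one, with a finite first
moment. Call it $\pi_n$ when $m=1$; for other values of $m$, it is $\pi_n$
dilated by $\sqrt m$. Define
\begin{equation}\label{eq.kappa}
 \kappa_n\egaldef\Bigl(\int\av{b(y)}\,\pi_n(dy)\Bigr)^2>0 .
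\end{equation}

Next, let $\xi$ and $\xi'$ be c\`adl\`ag processes on $[0,T]$ with integrable
suprema, defined on two probability spaces with expectations $\EE_1$ and
$\EE_2$. Consider the system
\begin{equation}\label{eq.mkv}
\begin{cases}
 Z(t)=\xi(t)+m^{-1}\int_0^t\EE_2\bigl(Z'(s)-Z(s)\bigr)^+ds,\\[1mm]
 Z'(t)=\xi'(t)+m^{-1}\int_0^t\EE_1\bigl(Z(s)-Z'(s)\bigr)^+ds.
\end{cases}
\end{equation}
By Picard iteration and Gronwall's lemma, it has a unique solution, which
depends continuously on $m>0$ and on the inputs $\xi,\xi'$, for the norm
$\EE\sup_{t\leq T}|\cdot|$. A finite particle system is the special case of
finite probability spaces. This point of view is due to Tanaka; see Coghi
\emph{et al.}~\cite{CDFM}.

Let $\mathcal P$ be the space of centred probability laws on $\RR$, with the
Wasserstein distance of order $1$. For $\mu,\nu\in\mathcal P$, take
$\xi=Z(0)+\sqrt2B$ and $\xi'=Z'(0)+\sqrt2B'$. Here $Z(0)$ and $Z'(0)$ have laws
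$\mu$ and $\nu$, and $B,B'$ are real standard Brownian motions independent of
them. Denote by $\Phi^m_t(\mu,\nu)\in\mathcal P^2$ the laws of $Z(t)$ and
$Z'(t)$ after centring.

The density of $\zeta$ is $p(y)=zc(z)/A$, where $z=e^{y_0-y}$.
From~\eqref{eq.cv}, $\PP(\zeta>y)=zv'(z)/A$ and $\EE(\zeta-y)^+=v(z)/A$.
Therefore
\begin{equation}\label{eq.p}
 p'(y)=\bigl(A\,\EE(\zeta-y)^+-1\bigr)p(y),\qquad
 \EE(\zeta'-\zeta)^+=1/A,
\end{equation}
where $\zeta'$ is an independent copy of $\zeta$. The second identity is the
integral of the first.

\begin{lemme}\label{lem.wave}
Let $\chi_m$ be the law of $\sqrt{Am}\,\zeta$. For all $m>0$ and
$\mu,\nu\in\mathcal P$, one has $\Phi_t^m(\mu,\nu)\to(\chi_m,\chi_m)$ as
$t\to\infty$.
\end{lemme}

\begin{proof}
By scaling, assume $m=1$. According to~\eqref{eq.p}, the logarithmic
derivative of the density of $\chi_1$ is
$\int(x-y)^+\chi_1(dx)-A^{-1/2}$. The diffusion with this drift and noise
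$\sqrt2B$ preserves $\chi_1$. Two stationary copies of it, shifted by
$A^{-1/2}t$, solve~\eqref{eq.mkv}. We call this solution the \emph{wave}.

For any solution, $\EE Z-\EE Z'$ has derivative $\EE Z'-\EE Z$, so it stays
equal to $0$. Take two solutions driven by the same Brownian motions, with
centred versions $(Y,Y')$ and $(\tilde Y,\tilde Y')$. The differences
$U=Y-\tilde Y$ and $U'=Y'-\tilde Y'$ are centred, independent on the product
space, and absolutely continuous in time. Setting
\[
 \vartheta=\int_0^1\ind{x(Y'-Y)+(1-x)(\tilde Y'-\tilde Y)>0}dx\in[0,1],
\]
we have, with the same deterministic function $k$ in both equations,
\[
 \dot U=\EE_2[\vartheta(U'-U)]-k(t),\qquad
 \dot U'=\EE_1[(1-\vartheta)(U-U')]-k(t).
\]

We claim that $G=\EE|U-U'|$ is nonincreasing. Let $\sigma=\EE_2\sgn(U-U')$ and
$\sigma'=\EE_1\sgn(U'-U)$. Their means add up to $0$, so for almost every $t$,
\begin{align*}
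 \dot G&=\EE\bigl[(U'-U)(\vartheta\sigma-(1-\vartheta)\sigma')\bigr]\\
 &=\EE\bigl[(U'-U)(\sigma-\sigma')\bigr]
  +\EE\bigl[(U'-U)(\vartheta\sigma'-(1-\vartheta)\sigma)\bigr].
\end{align*}
By independence and centring, the first term equals
$-\EE[U\sigma]-\EE[U'\sigma']=-G$. The second is at most $G$, which proves the
claim. Moreover,
\[
 \max(\EE|U|,\EE|U'|)\leq G\leq\EE|U|+\EE|U'| .
\]
By approximation, it is thus enough to treat compactly supported $\mu$ and
$\nu$.

In that case, take the wave as the second solution. Since $\EE[UU']=0$,
\[
 \frac12\frac d{dt}\EE[U^2+U'^2]=-\EE[\vartheta U^2+(1-\vartheta)U'^2].
\]
So $(Y,\tilde Y,Y',\tilde Y')$ is bounded in $L^2$. Along some sequence of times
tending to infinity, it converges in law and the right-hand side tends to $0$.
The function $\vartheta$ is continuous wherever $\tilde Y\neq\tilde Y'$, hence
$\vartheta U^2=0$ almost surely in the limit. But $\vartheta>0$ on
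$\{\tilde Y'>\tilde Y\}$, and this event has positive probability given
$(Y,\tilde Y)$, because $p>0$. Thus $U=0$ in the limit, and likewise $U'=0$.
It follows that $G\to0$ along the sequence, and therefore as $t\to\infty$.
\end{proof}

\begin{theo}\label{theo.network}
For the stationary network of Section~\ref{sec.model}, and the constants
$\kappa_n$ of~\eqref{eq.kappa}, the following holds.
\begin{itemize}
\item[(a)] For every $s\geq1$,
\[
 \lim_{\rho\to1}\,\sup_{n\geq2}\,\EE\bigl|(1-\rho)^2X_i-\kappa_n\bigr|^s=0 .
\]
\item[(b)] One has $\kappa_2=1/\pi$ and $\lim_{n\to\infty}\kappa_n=1/A$.
\item[(c)] Let $\rho\to1$ and $n\to\infty$, at arbitrary relative speeds. For
any fixed number of distinct links, the variables $(1-\rho)(X_i-M)$ converge
jointly in law to independent copies of $\zeta$.
\end{itemize}
\end{theo}

\begin{proof}
Consider a sequence along which $n$ is either constant or tends to infinity.
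Put $\kappa=\kappa_n$ in the first case and $\kappa=1/A$ in the second. We
show that $m\to\kappa$ in probability, passing freely to subsequences.

\emph{Step 1: the dynamics.} Measure time in units of $\eps^{-2}$, and let
\[
 Z_i(t)=\eps\bigl(X_i(t)-M(0)\bigr)+t=Y_i(0)+\int_0^t\lambda_i(s)ds+H_i(t).
\]
Then $Y=Z-\av Z$, and the $H_i$ are martingales with jumps $\pm\eps$. The
predictable variation of $H_i$ has density $2-\eps-\eps\lambda_i$. The
predictable covariation of $H_i$ and $H_j$ is zero for distinct links of one
side, and has density $\rho/n+q_{ij}/(X_i\vee X_j)$ for opposite links. We use
the martingale central limit theorem \cite[Theorem~7.1.4]{EK}: martingales with
uniformly vanishing jumps, whose predictable covariations converge in
probability to linear functions of time, converge to the corresponding Brownian
motion. We apply it conditionally on the initial state.

For each $t$, $m(t)-m(0)=o_P(1)$. Lemmas~\ref{lem.ui} and~\ref{lem.close},
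applied on $\{m(0)\geq\delta\}$, then give
\[
 \int_0^T\av{|\lambda(s)-b(Z(s))/m(0)|}ds=o_P(1).
\]
Give $I$ and $O$ their uniform probabilities. We have shown that
$(Z_i)_{i\in I}$ and $(Z_j)_{j\in O}$ solve~\eqref{eq.mkv} with parameter
$m(0)$, for inputs which differ in norm by $o_P(1)$ from $Y_i(0)+H_i$.

\emph{Step 2: constant $n$.} By tightness, $(m(0),Y(0))$ converges in law to
some $(m,Y)$, with $m>0$ and $Y$ integrable. By Lemma~\ref{lem.close}, the
covariation densities of opposite links tend to $2/n$. These terms do not
contribute on $\mathcal H_n$, so $H-\av H$ converges to $\sqrt2B$, with $B$
independent of $(m,Y)$. Hence $Y(\cdot)$ converges to a solution
of~\eqref{eq.sde}. By stationarity, the law of the limit $(m,Y(t))$ does not
depend on $t$. The conditional law of $Y$ given $m$ is therefore invariant
for~\eqref{eq.sde}. This proves that $\pi_n$ exists and has a first moment, and
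that $\EE[\av{b(Y)}\mid m]=\sqrt{\kappa m}$ in the limit.

\emph{Step 3: $n\to\infty$.} Let $\mu(t),\nu(t)\in\mathcal P$ be the empirical
laws of $Y(t)$ on the two sides. They are tight by Lemma~\ref{lem.ui}, so assume
that $(m(0),\mu(0),\nu(0))$ converges in law to $(m,\mu,\nu)$. Given the
initial state, the martingales of two links of one side converge to independent
copies of $\sqrt2B$. Computing a second moment and using symmetry, we find, for
bounded continuous $f$ and $F$,
\[
 \frac1n\sum_{i\in I}f(Y_i(0))\bigl(F(H_i)-\EE F(\sqrt2B)\bigr)=o_P(1),
\]
and similarly on $O$. The empirical laws of the inputs thus converge, jointly
with $(m(0),\mu(0),\nu(0))$, to the laws of the inputs defining
$\Phi^m_t(\mu,\nu)$. Their suprema are uniformly integrable, by
Lemma~\ref{lem.ui} and Doob's inequality, and the limiting paths are
continuous. Skorokhod's representation therefore turns this convergence into
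convergence in norm, and the continuity of~\eqref{eq.mkv} applies.

By stationarity, $(m,\Phi^m_t(\mu,\nu))$ has the law of $(m,\mu,\nu)$ for every
$t$. Letting $t\to\infty$, Lemma~\ref{lem.wave} gives $\mu=\nu=\chi_m$ almost
surely. By~\eqref{eq.p}, the limit of $\av{b(Y)}$ is $\sqrt{\kappa m}$.

\emph{Step 4: the value of $m$.} Let $f$ be smooth, with compact support in
$(0,\infty)$, and let $F'=f$. The jumps of $m$ have size $\eps^2/n$, so
\[
 \eps^{-3}\LL F(m)=f(m)(\av\lambda-1)+\mathcal O(\eps).
\]
Now $\av\lambda$ is uniformly integrable and equals $\av{b(Y)}/m+o_P(1)$.
Taking expectations and passing to the limit, we get in both cases
\[
 \EE\bigl[f(m)\bigl(\sqrt{\kappa/m}-1\bigr)\bigr]=0 .
\]
Since $f$ is arbitrary and $m>0$, the limit $m$ equals $\kappa$ almost surely.

\emph{Step 5: conclusion.} As $\eps^2X_i=m+\eps Y_i$ has bounded moments, it
converges to $\kappa$ in every $L^s$. For each $n$, choose $\eps_n\leq1/n$ with
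$\EE|\eps_n^2X_i-\kappa_n|\leq1/n$. The case $n\to\infty$, applied to this
sequence, gives $\kappa_n\to1/A$. Every sequence has a subsequence of one of
the two kinds considered, and (a) follows. When $n\to\infty$, both empirical
laws tend to $\chi_{1/A}$, which is the law of $\zeta$. By exchangeability
within each side, this gives (c).

For $n=2$, write $Y=(x,-x,y,-y)$. When $m=1$, equation~\eqref{eq.sde} becomes
$dx=-\frac12x\,dt+dB_1$ and $dy=-\frac12y\,dt+dB_2$, with independent standard
Brownian motions. Under $\pi_2$, $x$ and $y$ are thus independent standard
Gaussian variables, and $\sqrt{\kappa_2}=\EE(y-x)^+=1/\sqrt\pi$.
\end{proof}

\section{On the second term of the mean field expansion}\label{sec.mf}

In this section, $(\alpha_k)$ is any probability solution of~\eqref{eq.mf}
with $0<\EX<\infty$, and
\[
 T_k\egaldef\sum_{l\geq k}\alpha_l,\qquad h\egaldef(\rho\EX)^{-1/2}.
\]
Since $u_k\leq\EX$, one has $\alpha_{k+1}\geq\rho\alpha_k>0$. Hence
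$\EX\geq\rho/(1-\rho)$, and $h\to0$ as $\rho\to1$.

We use a discrete version of Crocco's change of variables for the Blasius
equation (see e.g.~\cite{BFS}). Let $g_h$ be the continuous function on $[0,1]$
which vanishes at $0$ and $1$, is affine on each $[T_{k+1},T_k]$, and satisfies
$g_h(T_k)=\alpha_{k-1}/h$ for $k\geq1$. By~\eqref{eq.mf}, its slope on
$[T_{k+1},T_k]$ is $hu_k-1/h$. As $u_k-u_{k-1}=T_k$, it is concave, and
\begin{equation}\label{eq.gh}
 -g_h''=\frac t{g_h}\,\mu_h,\qquad
 \mu_h\egaldef\sum_{k\geq1}\alpha_{k-1}\delta_{T_k},\qquad
 g_h'(0)=\frac{1-\rho}{\rho h}.
\end{equation}
An integral against $\mu_h$ is a left Riemann sum for the partition $(T_k)$.

Define $g$ by $g(\PP(\zeta>y))=p(y)/\sqrt A$. From~\eqref{eq.p},
\begin{equation}\label{eq.g}
 -g''=t/g,\qquad g(0)=g(1)=0,\qquad g'(0)=A^{-1/2}.
\end{equation}
Since $t/g$ decreases with $g$, the maximum principle shows that $g$ is the
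only positive solution with these boundary values. It also shows that $g$ lies
above the subsolution $t(1-t)/\sqrt2$. In particular, $1/A\geq1/2$. Let
$\mathcal G(t,x)=(t\wedge x)(1-t\vee x)$ be the Green function of $[0,1]$.

\begin{lemme}\label{lem.crocco}\mbox{}
\begin{itemize}
\item[(a)] As $h\to0$, $g_h\to g$ uniformly and $g_h\geq t(1-t)/C$. Moreover,
$g'\in L^2(0,1)$.
\item[(b)] For small $h$, the equations
\[
 \phi_h''=\frac t{gg_h}\phi_h,\qquad \phi''=\frac t{g^2}\phi
\]
have unique solutions continuous on $[0,1]$, equal to $1$ at $0$ and to $0$ at
$1$. They are convex and lie between $0$ and $1-t$. As $h\to0$,
$\phi_h'\to\phi'$ in $L^1$.
\end{itemize}
\end{lemme}

\begin{proof}
By~\eqref{eq.gh}, $\int g_h'^2=\int t\,d\mu_h\leq1/2$. The $g_h$ are thus
equicontinuous and bounded by $1$. It follows that $\alpha_k\leq h$, and that
$\mu_h$ tends weakly to Lebesgue measure. Furthermore,
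\[
 g_h(t)=\int\mathcal G(t,x)\frac x{g_h(x)}\mu_h(dx)
 \geq t(1-t)\int x^2(1-x)\mu_h(dx).
\]
Every limit point is therefore a positive solution of $-g''=t/g$, vanishing at
both ends, with a derivative in $L^2$. This proves (a).

Let $V_h=t/(gg_h)$. With $V_h$ replaced by $V_h\wedge k$, the boundary problem
has a solution between $0$ and $1-t$, which decreases with $k$. By (a),
$x(1-x)^2V_h(x)\leq C$, while $\mathcal G(t,x)\leq x(1-x)$. By dominated
convergence, the limit as $k\to\infty$ satisfies
\begin{equation}\label{eq.phi}
 \phi_h(t)=1-t-\int_0^1\mathcal G(t,x)V_h(x)\phi_h(x)dx ,
\end{equation}
and the $\phi_h$ are equicontinuous. Their limit points solve the equation for
$\phi$. Uniqueness follows from the maximum principle, so $\phi_h\to\phi$
uniformly. By convexity, the probability densities $-\phi_h'$ converge
pointwise to $-\phi'$, hence in $L^1$.
\end{proof}

\begin{lemme}\label{lem.slope}
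As $h\to0$, one has $g_h'(0)=A^{-1/2}+Jh/2+o(h)$, where
\begin{equation}\label{eq.J}
 J\egaldef\frac13\Bigl(\frac1A-\int_0^1\phi(t)dt\Bigr)>0 .
\end{equation}
\end{lemme}

\begin{proof}
If $f$ is continuous, concave, and zero at both ends, then
$f'(0)=\int(1-t)(-f'')(dt)$. By~\eqref{eq.phi} and Tonelli's theorem,
\[
 f'(0)=\int\phi_h(t)(-f'')(dt)+\int_0^1V_h\phi_hf\,dt .
\]
Apply this to $g_h$ and $g$, and subtract. With $F_h=t\phi_h/g_h$, an
integration by parts on each interval of the partition gives
\[
 g_h'(0)-g'(0)=\int F_h\,d\mu_h-\int_0^1F_h\,dt
 =-h\int_0^1\omega_h\Bigl[(t\phi_h)'-t\phi_h\frac{g_h'}{g_h}\Bigr]dt,
\]
where $\omega_h(t)=(T_{k-1}-t)/(hg_h(t))$ on $(T_k,T_{k-1})$.

On this interval, $hg_h$ is affine and nonnegative, and it starts from the
value $T_{k-1}-T_k$. So $0\leq\omega_h\leq1$. By Lemma~\ref{lem.crocco}(a),
$\int\omega_hf\to\frac12\int f$ for continuous $f$ with compact support in
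$(0,1)$, hence for all $f\in L^1$. Concavity gives
$-1/(1-t)\leq g_h'/g_h\leq1/t$, so that $|t\phi_hg_h'/g_h|\leq1$. It also gives
$g_h'\to g'$ almost everywhere. The bracket therefore converges in $L^1$. Since
$\int(t\phi)'=0$, the expansion holds with $J$ replaced by
\[
 J_0=\int_0^1t\phi\,\frac{g'}g\,dt .
\]

We compute $J_0$ in two ways, from the equations for $g$ and for $\phi$:
\begin{align*}
 J_0&=-\int_0^1\phi g'g''=\frac1{2A}+\frac12\int_0^1\phi'g'^2,\\
 J_0&=\int_0^1\phi''gg'=-\int_0^1\phi'(g'^2-t)
     =-\int_0^1\phi'g'^2-\int_0^1\phi .
\end{align*}
The omitted boundary terms vanish. At $0$, this is because $t\phi'(t)\to0$ by
convexity. At $1$, $\phi'$ is bounded, $\phi\leq1-t$ and $g^2\leq C(1-t)$, while
$(1-t)g'^2\to0$ since $g'$ is monotone and in $L^2$. Adding twice the first
line to the second gives $J_0=J$. Finally, $\phi\leq1-t$ and $\phi$ is not
affine, so $\int\phi<1/2\leq1/A$.
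\end{proof}

\begin{theo}\label{theo.mf}
As $\rho\to1$, the probability solutions of~\eqref{eq.mf} with $0<\EX<\infty$
satisfy
\begin{align}
 \EX&=\frac1{A\log^2\rho}+\frac{J+o(1)}{|\log\rho|},\label{eq.mean}\\
 K(\rho)&=(1+o(1))\,\frac{1-\rho}A
 \exp\Bigl[\frac1{A|\log\rho|}+y_0+J\Bigr].\label{eq.K}
\end{align}
\end{theo}

\begin{proof}
By~\eqref{eq.gh} and Lemma~\ref{lem.slope}, $h\sim\eps\sqrt A$ and
\[
 \eps^2\EX/\rho=g_h'(0)^2=1/A+J\eps+o(\eps).
\]
Since $\rho/\eps^2=1/\log^2\rho+\mathcal O(1)$, this is~\eqref{eq.mean}.

For any $k$, equation~\eqref{eq.mf} gives
$K(\rho)=\alpha_k\rho^{-k}\prod_{l>k}(\EX/u_l)$. Fix $y$ with
$t=\PP(\zeta>y)<1/2$, and choose $k$ so that $T_{k+1}\leq t<T_k$. Then
$\alpha_k=hg_h(T_{k+1})\sim\eps p(y)$. Also,
$\EX-k=\sum_{l>k}T_l-\sum_{1\leq l\leq k}(1-T_l)$, whence
\[
 h(\EX-k)=\int_{(0,t]}\frac x{g_h}d\mu_h-\int_{(t,1)}\frac{1-x}{g_h}d\mu_h .
\]
The integrands are bounded, by Lemma~\ref{lem.crocco}(a). The right-hand side
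thus tends to $\sqrt A\,[\EE(\zeta-y)^+-\EE(y-\zeta)^+]=-\sqrt A\,y$, and
$\rho^{\EX-k}\to e^y$.

The same lemma gives $h\sum_{j>l}T_j\leq CT_l$ for $l\geq k$, with $C$
independent of $y$. Hence $1-u_l/\EX=\EX^{-1}\sum_{j>l}T_j\leq ChT_l$, and
$0\leq\sum_{l>k}\log(\EX/u_l)\leq CT_k$. All limit points of
$K(\rho)\rho^\EX/\eps$ therefore lie between $p(y)e^y$ and $p(y)e^{y+Ct}$. As
$y\to\infty$, both bounds tend to $e^{y_0}/A$. Together with~\eqref{eq.mean},
this proves~\eqref{eq.K}.
\end{proof}

\section{Remarks and open questions}

By Little's law, the mean transfer time in the network is $\EE X_i/\rho$. It is
thus equivalent to $\kappa_n(1-\rho)^{-2}$, uniformly in $n\geq2$. The
restriction on $n$ is necessary, since a star with one branch is an $M/M/1$
queue.

\medskip
Theorem~\ref{theo.mf} does not use uniqueness for~\eqref{eq.mf}. Existence and
uniqueness for all $\rho<1$ are stated in~\cite{FFLMR}, and solutions with
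$\rho$ arbitrarily close to $1$ can be obtained directly. Fix $h$, start from
$\alpha_0\in(0,1)$ and $u_1=T_1=1-\alpha_0$, and iterate
\[
 \alpha_k=\frac{\alpha_{k-1}}{h^2u_k},\qquad T_{k+1}=T_k-\alpha_k,\qquad
 u_{k+1}=u_k+T_{k+1}
\]
as long as $T_k\geq0$. The values of $\alpha_0$ for which some $T_k$ is
negative form an open set containing all values near $1$. Those for which
$\inf T_k>0$ are characterized by $h^2u_k>2$ and $\alpha_k<T_k/4$ for some $k$;
they form an open set containing all values near $0$. For some $\alpha_0$,
therefore, $T_k$ decreases to $0$. Then $\EX=\lim u_k$ is finite, because
$u_k\to\infty$ would make $\alpha_k$ decay geometrically. So \eqref{eq.mf}
holds with $\rho=1/(h^2\EX)$. Lemmas~\ref{lem.crocco} and~\ref{lem.slope} only
use $h\to0$, and with~\eqref{eq.gh} they show that $\rho$ tends to $1$ from
below.

\medskip
For the network, we have proved the leading term and the limiting fluctuations
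around the random average $M$, with no rate of convergence. The second term and
the tail constant are proved only for~\eqref{eq.mf}. The dependence between the
two ends of a connection may well contribute at order $1/(1-\rho)$, and we do
not know whether the constant $J$ is correct for a large network.

\end{document}
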